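\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\trace}{tr}

\title{A two-thirds law for likelihood inference\\ in adaptive designs with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

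\begin{abstract}
Asymptotic normality of the maximum likelihood estimator in an adaptive experiment is usually proved one design at a time, by showing that the suitably normed information matrix converges. We show that this analysis can be replaced by counting. Suppose that the rule choosing the inputs carries one of $w$ states from each of $n$ trials to the next. Then Wald, Fieller and likelihood ratio inference is asymptotically exact as soon as the smallest eigenvalue of the information exceeds $(nw)^{2/3}$ by a power of $\log n$. The rule may be randomised and may change arbitrarily from trial to trial. No ergodicity is needed, and the orders of magnitude of the eigenvalues and the directions of the eigenvectors may all be random. The exponent $2/3$ is optimal. When the information is of order $n$ the logarithm disappears, and the exact condition is $w=o(\sqrt n)$. The proof rests on a version of Lindeberg's theorem for martingales driven by a Markov chain with no mixing assumption. We apply the result to Bruceton designs with data-driven step sizes, and extend it to Markovian designs on general state spaces.
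\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f_\theta(y\given x)$, with $\theta\in\Theta\subset\reals^p$, be a regression model, and let each input $X_i$ be chosen in the light of the earlier outcomes $Y_1,\dots,Y_{i-1}$. Our leading example is sensitivity testing, where $X_i$ is a level of stimulus, $Y_i$ records whether the specimen reacted, and
\begin{equation}\label{eq:binary}
\prob(Y_i=1\given X_i)=H(\alpha+\beta X_i),\qquad \theta=(\alpha,\beta)^\top,\quad\beta>0,
\end{equation}
with $H$ the logistic or the standard normal distribution function. In practice such data are analysed as if the inputs had been fixed in advance. One computes the maximum likelihood estimator $\widehat\theta_n$ and reports Wald, Fieller or likelihood ratio intervals. For some adaptive designs this is incorrect even asymptotically \citep{lai1982,zhang2020}, so one needs to know for which designs it is justified.

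The standard answer concerns the accumulated information matrix $V_n$. \citet{lai1982} require that $V_n$ converge in probability after a deterministic norming. \citet{rosenberger1997} give a likelihood theory of this kind for response-driven designs, and \citet{shen2026} weaken the requirement to stability in the direction of the target. A random limit is permitted when the $\sigma$-fields are nested \citep[Chapter~3]{hall1980}; see \citet{lin2019} for two-stage designs. \citet{csh2023} reduce the smoothness needed of the model to summable differentiability in quadratic mean (S-DQM). They point out that convergence of $V_n/n$ must still be established separately for every design, and that this is a major complication. For a Markovian design it takes a proof of ergodicity, and central limit theorems for rules that vary with time rest on mixing assumptions \citep{dobrushin1956,sethuraman2005,peligrad2012}. Another line of work avoids the problem by using debiased or weighted estimators in place of $\widehat\theta_n$ \citep{deshpande2018,hadad2021}.

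In this paper we keep the usual analysis and remove the convergence requirement. In its place we compare two numbers. One is the smallest eigenvalue $\lmin(V_n)$, which can be estimated from the data. The other is the \emph{size} $N$ of the design, the number of pairs (trial, internal state) in its description, which can be read off the protocol. Our main result, Theorem~\ref{thm:main}, implies that the usual analysis is asymptotically exact whenever
\[
\lmin(V_n)\big/(N\log^2 n)^{2/3}\longrightarrow\infty\quad\text{in probability.}
\]
Nothing else is assumed about the design. Theorem~\ref{thm:sharp} shows that $\lmin(V_n)\ge CN^{2/3}$ does not suffice, however large the constant $C$. Thus, for $0<a<1/2$, the usual analysis is valid for all designs with $n^a$ states and information at least $n^b$ if and only if $b>\frac23(1+a)$. For information of order $n$, it is valid for all designs with $w_n$ states if and only if $w_n=o(\sqrt n)$.

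The reason is that a design of size $N$ can hardly react to a change in $\theta$ much smaller than $N^{-1/3}$, whereas inference takes place on scales of at most $\lmin^{-1/2}$. This links our question to testing with finite memory \citep{cover1969} and to the coin problem of complexity theory \citep{brody2010,bgw2020}. The closest work is that of \citet{bgz2021}, who found that the number of states needed to detect a bias $n^{-c}$ in $n$ coin tosses changes from logarithmic to polynomial at $c=1/3$. The cube root first appears there, and our counterexample adapts their idea of a recursive majority vote that needs no stack. Those papers concern what a machine can decide. Here the statistician keeps all the data, and the task is to find the distribution of a score vector normed by a random and possibly very ill-conditioned matrix.

Section~\ref{sec:theory} contains the general theory. Section~\ref{sec:bruceton} treats Bruceton designs with adaptive step size, a topic raised by \citet[Section~3.1]{csh2023}. Section~\ref{sec:markov} extends the theory to uncountable state spaces, where it covers every Markovian design on an interval that is perturbed by a little noise.

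\section{Asymptotic normality for designs with limited memory}\label{sec:theory}
We first define the size of a design and prove a central limit theorem. We then turn to likelihood inference and to the optimality of our condition. For a positive definite matrix $V$ we write $V=V^{1/2}V^{\top/2}$, where $V^{1/2}$ is the lower triangular Cholesky factor, and we denote the inverses of the two factors by $V^{-1/2}$ and $V^{-\top/2}$. For random matrices, $\widetilde V_n\sim V_n$ means that $V_n^{-1/2}\widetilde V_nV_n^{-\top/2}\to I$ in probability. The Cholesky factor of this matrix is $V_n^{-1/2}\widetilde V_n^{1/2}$, which therefore also tends to $I$.

\subsection{The size of a design}
Let the random element $U$ collect all external randomness, such as noise variables, randomisation lists and exogenous covariates. Put $\F_i=\sigma(U,Y_1,\dots,Y_i)$. The input $X_i$ is $\F_{i-1}$-measurable, and given $\F_{i-1}$ the outcome $Y_i$ has density $f_{\theta_0}(\cdot\given X_i)$ with respect to a measure $\mu$.

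\begin{definition}\label{def:size}
A design for $n$ trials is in \emph{state form} if there are measurable maps $h_i,g_i$ and states $M_0=1,M_1,\dots,M_n$, with values in the positive integers, such that
\begin{equation}\label{eq:state}
X_i=h_i(M_{i-1},U),\qquad M_i=g_i(M_{i-1},Y_i,U),\qquad i=1,\dots,n.
\end{equation}
It has \emph{size} $N$ with \emph{overflow} $\rho$ if there are positive integers $m_0,\dots,m_{n-1}$ such that $\sum_i m_i\le N$ and $\sum_i\prob(M_i>m_i)\le\rho$. It has \emph{$w$ states} if $M_i\le w$ for all $i$, in which case it has size $nw$ with no overflow.
\end{definition}

The maps are arbitrary, and neither the trial number nor $U$ counts towards the memory. The whole design may depend on $n$, although the notation suppresses this. Given $U$, the states form a Markov chain, in general non-homogeneous and reducible. We write
\[
\pi_i=\prob(M_i=m\given U)\big|_{m=M_i}
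\]
for the probability of the state that is actually occupied. Summing over the states shows that
\begin{equation}\label{eq:count}
\E\,[\mathbf 1\{M_i\le m\}/\pi_i]\le m .
\end{equation}

\subsection{A Lindeberg theorem without mixing}
Let $\xi_i\in\reals^p$ be a square integrable function of $(M_{i-1},Y_i,U)$ with $\E[\xi_i\given\F_{i-1}]=0$. This function may depend on $i$ and $n$. Put
\[
v_i=\E[\xi_i\xi_i^\top\given\F_{i-1}],\qquad S_j=\sum_{i\le j}\xi_i,\qquad V_j=\sum_{i\le j}v_i,\qquad L_n=\log(e+\E\trace V_n).
\]

\begin{theorem}\label{thm:clt}
Suppose that $1/\lmin(V_n)=O_p(1)$ and that
\begin{equation}\label{eq:lindeberg}
\epsilon_n=L_n\sum_{i=1}^n\E\Big[\nm{\xi_i}^2\min\Big\{1,\frac{L_n\nm{\xi_i}}{\pi_{i-1}}\Big\}\Big]\longrightarrow0 .
\end{equation}
Then, on an extension of the probability space, there are random matrices $\widetilde V_n\sim V_n$ such that
\begin{equation}\label{eq:conditional}
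\E\big[\exp(\ii s^\top V_n^{-1/2}S_n)\given\widetilde V_n\big]\longrightarrow\exp(-\half\nm{s}^2)\quad\text{in probability, for each $s\in\reals^p$.}
\end{equation}
In particular $V_n^{-1/2}S_n\to_d\mathrm N(0,I)$, and $c_n^\top V_n^{-1}S_n/(c_n^\top V_n^{-1}c_n)^{1/2}\to_d\mathrm N(0,1)$ for any non-random vectors $c_n\ne0$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

With one state and bounded total variance, \eqref{eq:lindeberg} is Lindeberg's condition. In general it asks that the increments be small compared with the probability of the current state. By \eqref{eq:conditional}, the normal approximation also holds conditionally on the information, provided the latter is recorded with a relative error that tends slowly to zero.

To prove the theorem we reveal a noisy copy of $V_n$ before the experiment starts, and show that the total drift this induces in the score is negligible. Two lemmas are needed. The first is a discrete relative of Tanaka's formula, applied to two independent runs of the design.

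\begin{lemma}\label{lem:collision}
For $i=0,\dots,n$, let $r_i$ be a function of $(M_i,U)$ with values in the unit ball of a separable Banach space. Put $d_i=r_i-\E[r_i\given\F_{i-1}]$ and $b_i=\E[r_i\given\F_{i-1}]-r_{i-1}$. Then
\[
\sum_{i=1}^n\E\,\pi_{i-1}\nm{d_i}\le2+2\sum_{i=1}^n\E\nm{b_i}.
\]
\end{lemma}
\begin{proof}
Run the experiment a second time with the same $U$, conditionally independently of the first run given $U$, and mark the second run with primes. Let $\Delta_i=r_i-r_i'$ and $\mathcal H_i=\F_i\vee\F_i'$. Jensen's inequality gives
\[
\E[\nm{\Delta_i}\given\mathcal H_{i-1}]\ge\nm{\Delta_{i-1}}-\nm{b_i}-\nm{b_i'} .
\]
On the event $\{M_{i-1}=M_{i-1}'\}$ we have $\Delta_{i-1}=0$ and $b_i=b_i'$, so that $\Delta_i=d_i-d_i'$. Given $\mathcal H_{i-1}$, the variable $d_i'$ has mean zero and is independent of $d_i$. On this event the left side is therefore at least $\E[\nm{d_i}\given\F_{i-1}]$. As $\prob(M_{i-1}'=M_{i-1}\given\F_{i-1})=\pi_{i-1}$, it follows that
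\[
\E\nm{\Delta_i}\ge\E\nm{\Delta_{i-1}}-2\,\E\nm{b_i}+\E\,\pi_{i-1}\nm{d_i}.
\]
Sum over $i$ and use $\nm{\Delta_n}\le2$.
\end{proof}

The noisy copy of $V_n$ is a Gaussian sample. Let $\zeta_1,\dots,\zeta_k$ be independent $\mathrm N(0,I)$ vectors, independent of $\F_n$, and put
\begin{equation}\label{eq:G}
G=(G_1,\dots,G_k),\qquad G_j=(I+V_n)^{1/2}\zeta_j .
\end{equation}
Let $q_i$ be the conditional density of $G$ given $\F_i$. Then $\delta_i=\int|q_i-q_{i-1}|$ measures how much trial $i$ changes the forecast of $G$.

\begin{lemma}\label{lem:forecast}
We have $\sum_{i=1}^n\E\,\delta_i^2\le kpL_n$ and $\sum_{i=1}^n\E\,\pi_{i-1}\delta_i\le4kpL_n$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

The first bound is an entropy estimate of a familiar type \citep{neyman2013,russo2016} and holds for every design. The second is where memory enters. Lemma~\ref{lem:collision} does not apply to $q_i$, which depends on the whole past through $V_i$. The point of the Gaussian choice \eqref{eq:G} is that the past then acts by convolution, and convolution can only reduce $L^1$ distances.

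\subsection{From the Lindeberg theorem to likelihood inference}
Write $l_\theta(y\given x)=\log f_\theta(y\given x)$ and $\ell_n(\theta)=\sum_{i\le n}l_\theta(Y_i\given X_i)$. Let $u=\nabla l_{\theta_0}$ be the score and $J(x)=\E[uu^\top\given X=x]$. From now on
\[
S_n=\sum_{i=1}^nu(Y_i\given X_i),\qquad V_n=\sum_{i=1}^nJ(X_i),\qquad\widehat V_n=-\nabla^2\ell_n(\widehat\theta_n).
\]
We call the model \emph{regular} if $\Theta$ is open and convex; $\theta\mapsto l_\theta$ is concave, and three times continuously differentiable on a ball $\mathcal B$ around $\theta_0$; $\E[u\given X=x]=0$ and $\E[\nabla^2l_{\theta_0}\given X=x]=-J(x)$ for all $x$; and
\[
\sup_x\,\E\Big[\nm{u}^3+\nm{\nabla^2l_{\theta_0}}^2+\sup_{\theta\in\mathcal B}\nm{\nabla^3l_\theta}\,\Big|\,X=x\Big]<\infty .
\]
Logistic and probit regression with bounded inputs are regular.

\begin{lemma}\label{lem:taylor}
Let the model be regular, and let $\lambda_n$ be positive constants with $n=o(\lambda_n^{3/2})$. Suppose that $\lambda_n/\lmin(V_n)$ and $V_n^{-1/2}S_n$ are $O_p(1)$. Then $\widehat\theta_n$ exists with probability tending to one, $\widehat V_n\sim V_n$, and
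\[
V_n^{\top/2}(\widehat\theta_n-\theta_0)=V_n^{-1/2}S_n+o_p(1),\qquad 2\{\ell_n(\widehat\theta_n)-\ell_n(\theta_0)\}=S_n^\top V_n^{-1}S_n+o_p(1).
\]
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{theorem}[The two-thirds law]\label{thm:main}
Let the model be regular, and let the design for $n$ trials have size $N_n$ with overflow $\rho_n$. Suppose that $\lambda_n/\lmin(V_n)=O_p(1)$ for positive constants $\lambda_n$ which, with $\Lambda_n=\log(e+n/\lambda_n)$, satisfy
\begin{equation}\label{eq:twothirds}
N_n\Lambda_n^2=o(\lambda_n^{3/2})\qquad\text{and}\qquad\rho_n\Lambda_n=o(\lambda_n).
\end{equation}
Then $\widehat\theta_n$ exists with probability tending to one, and for any non-random vectors $c_n\neq0$,
\[
\widehat V_n^{\top/2}(\widehat\theta_n-\theta_0)\to_d\mathrm N(0,I),\qquad
\frac{c_n^\top(\widehat\theta_n-\theta_0)}{(c_n^\top\widehat V_n^{-1}c_n)^{1/2}}\to_d\mathrm N(0,1),\qquad
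2\{\ell_n(\widehat\theta_n)-\ell_n(\theta_0)\}\to_d\chi^2_p .
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:clt} to $\xi_i=u(Y_i\given X_i)/\sqrt{\lambda_n}$, for which $L_n=O(\Lambda_n)$. Bound the minimum in \eqref{eq:lindeberg} by its second argument when $M_{i-1}\le m_{i-1}$, and by $1$ otherwise. The conditional third moments of $u$ are bounded, so \eqref{eq:count} gives
\[
\epsilon_n=O\big(N_n\Lambda_n^2/\lambda_n^{3/2}+\rho_n\Lambda_n/\lambda_n\big)=o(1).
\]
The studentised quantities in Theorem~\ref{thm:clt} are unaffected by the factor $\lambda_n^{-1/2}$. Since $n\le N_n=o(\lambda_n^{3/2})$, Lemma~\ref{lem:taylor} turns their limits into the three stated ones.
\end{proof}

In the model \eqref{eq:binary}, Fieller's set for the $q$th quantile $\gamma_q$ consists of those $x$ for which, with $z=(1,x)^\top$, the statistic
\begin{equation}\label{eq:fieller}
\{z^\top\widehat\theta_n-H^{-1}(q)\}^2\big/z^\top\widehat V_n^{-1}z
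\end{equation}
lies below a quantile of $\chi_1^2$. Taking $c_n=(1,\gamma_q)^\top$ shows that its coverage tends to the nominal level.

The theorem also covers trials with $p$ treatments and binary outcomes, where $\lmin(V_n)$ is of the order of the smallest group size. Any allocation rule with $w$ states is admissible if every treatment receives many more than $(nw\log^2n)^{2/3}$ patients. Early stopping is included too, by adding an absorbing state in which the outcome has a distribution free of $\theta$.

When the information is of order $n$, the second and third derivatives can be dispensed with. Following \citet{csh2023}, the model is S-DQM at $\theta_0$ if, for each $h$,
\[
\sum_{i=1}^n\E\int\Big\{\sqrt{f_{\theta_0+h/\sqrt n}}-\sqrt{f_{\theta_0}}-\frac{h^\top u}{2\sqrt n}\sqrt{f_{\theta_0}}\Big\}^2(y\given X_i)\,\dd\mu(y)\longrightarrow0 .
\]
Their Proposition~2.1 states that S-DQM, uniformly bounded fourth moments of the scores and $V_n=O_p(n)$ together imply
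\begin{equation}\label{eq:laq}
\ell_n(\theta_0+h/\sqrt n)-\ell_n(\theta_0)=h^\top S_n/\sqrt n-\half h^\top V_nh/n+o_p(1)\quad\text{for each }h.
\end{equation}
The convergence assumption in their Theorem~2.1 can now be replaced by a bound on memory.

\begin{corollary}\label{cor:sdqm}
Let one design in state form be run indefinitely, with $M_i=o_p(\sqrt i)$. Suppose that the model is S-DQM at $\theta_0$, that the scores have conditional mean zero and uniformly bounded fourth moments, that $\ell_n$ is concave, and that $n/\lmin(V_n)=O_p(1)$. Then $V_n^{\top/2}(\widehat\theta_n-\theta_0)\to_d\mathrm N(0,I)$.
\end{corollary}
\begin{proof}
Take $\xi_i=u(Y_i\given X_i)/\sqrt n$, so that $L_n=O(1)$. For any $K,\eta>0$ we have $\prob(\sqrt n\,\pi_i\le K)\le\prob(M_i>\eta\sqrt n)+K\eta$. Hence $n^{-1}\sum_{i<n}\prob(\sqrt n\,\pi_i\le K)\to0$ for every $K$. Since the squared scores are uniformly integrable, \eqref{eq:lindeberg} follows, and $V_n^{-1/2}S_n\to_d\mathrm N(0,I)$.

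The rest is the convexity argument of \citet{hjort1993}. Every subsequence has a further subsequence along which $(S_n/\sqrt n,V_n/n)$ converges in distribution, with a positive definite limiting matrix. By Skorokhod's representation we may take this convergence, and \eqref{eq:laq} for all rational $h$, to hold almost surely. Concave functions that converge on a dense set converge locally uniformly. Hence $\sqrt n(\widehat\theta_n-\theta_0)=\sqrt n\,V_n^{-1}S_n+o_p(1)$.
\end{proof}

\subsection{Optimality of the exponent}
One might hope that the size enters \eqref{eq:twothirds} only through our method, and that a design with very few states is safe with much less information. This is not so, because a design can use the trial number as a substitute for memory.

\begin{theorem}\label{thm:sharp}
Consider the model \eqref{eq:binary} with true median $\gamma$. There is a $\kappa>0$ with the following property. Let $\delta>0$ and $C<\infty$, and let $w_n$ be integers with $n^\delta\le w_n\le\sqrt n$. For all large $n$ there is a design with $w_n$ states and inputs in $\{\gamma,\gamma+1\}$ such that
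\[
\lmin(V_n)\ge\min\{C(nw_n)^{2/3},\kappa n\}\quad\text{always,}
\]
and such that along no subsequence does Fieller's statistic \eqref{eq:fieller} at $q=\half$, $x=\gamma$ tend to $\chi_1^2$, or the likelihood ratio statistic to $\chi_2^2$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp} give the two equivalences stated in the introduction. For the second, note that $\Lambda_n$ is constant when $\lambda_n=n$, and apply Theorem~\ref{thm:sharp} with $w_n=\lfloor\eta\sqrt n\rfloor$ for an arbitrarily small $\eta>0$. We do not know whether the factor $\Lambda_n^2$ in \eqref{eq:twothirds} is needed when $\lambda_n=o(n)$.

\section{Illustration: Bruceton designs with adaptive step size}\label{sec:bruceton}
The Bruceton design \citep{dixon1948} lowers the input by a fixed step after a reaction and raises it by the same step otherwise. A good step is rarely known beforehand, so it is natural to revise it during the experiment. One may for instance halve it after a reversal and double it after a run of equal outcomes, in the spirit of \citet{taylor1967}. Each such rule defines a new process, whose ergodic behaviour would ordinarily have to be worked out.

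With Theorem~\ref{thm:main} we need only a lower bound on the information. In the model \eqref{eq:binary} with inputs in a fixed interval $[a,b]$, the matrix $J(x)$ is $zz^\top$ times a weight bounded away from zero. For two inputs $x$ and $x'$, the matrix $zz^\top+z'z'^\top$ has determinant $(x-x')^2$ and bounded trace. Hence, for some $c>0$,
\begin{equation}\label{eq:steps}
\lmin(V_n)\ge c\sum_{i=1}^{n-1}(X_{i+1}-X_i)^2 .
\end{equation}

\begin{proposition}\label{prop:bruceton}
In the model \eqref{eq:binary}, let the inputs be restricted to $K_n$ points of $[a,b]$. Let the state consist of the current input and a register with $A_n$ values, both updated by an arbitrary rule of the form \eqref{eq:state}. Suppose that successive inputs differ by at least $d_n\in(0,1]$, and that
\[
K_nA_n\log^2(e/d_n)=o(d_n^3\sqrt n).
\]
Then the conclusions of Theorem~\ref{thm:main} hold.
\end{proposition}
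\begin{proof}
Take $N_n=nK_nA_n$ and $\rho_n=0$. By \eqref{eq:steps} we may take $\lambda_n=nd_n^2$.
\end{proof}

Consider halving and doubling rules on a grid of mesh $d_n$, reflected at its ends. The register stores the current step and a fixed number of recent outcomes, so $K_n=O(1/d_n)$ and $A_n=O(\log(e/d_n))$. All such rules are covered at once when $d_n\ge n^{-1/8}\log n$. The data may then decide whether the information about the slope is of order $n$, of order $nd_n^2$, or anything in between, and they may revise that decision arbitrarily late. In general, therefore, no deterministic norming makes $V_n$ converge to an invertible matrix.

\section{Markovian designs on general state spaces}\label{sec:markov}
Now let the design have states $W_i$ in a standard Borel space, with $W_0$ fixed and $X_i=h_i(W_{i-1})$. After trial $i$, the new state is drawn from a kernel $Q_i(\cdot\given W_{i-1},Y_i)$. We assume that $Q_i$ has a density $k_i$ with respect to some probability measure $\nu_i$, and put
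\[
K_i=k_i(W_i\given W_{i-1},Y_i).
\]
When $\nu_i$ is the law of $W_i$, the mean of $\log K_i$ is the mutual information between the history and the new state. The next lemma shows that $K_i$ plays the role of the number of states. It uses the Poisson functional representation of \citet{li2018}, and we include the short proof.

\begin{lemma}\label{lem:poisson}
There is a design in state form which produces data with the same distribution, and for which $\prob(M_i>m)\le\E\exp\{-m/(1+K_i)\}$ for all integers $m\ge1$.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{proposition}\label{prop:markov}
Let the model be regular, and let $\lambda_n/\lmin(V_n)=O_p(1)$. The conclusions of Theorem~\ref{thm:main} hold if either {\rm(i)} $\lambda_n=n$ and $n^{-1}\sum_{i<n}\prob(K_i>\eta\sqrt n)\to0$ for every $\eta>0$; or {\rm(ii)} $K_i\le w_n$ for all $i$, where $w_n\ge1$ and $nw_n\log^3n=o(\lambda_n^{3/2})$.
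\end{proposition}
\begin{proof}
In case (i), Lemma~\ref{lem:poisson} gives $n^{-1}\sum_{i<n}\prob(M_i>\eta\sqrt n)\to0$ for every $\eta>0$, and hence also for some sequence $\eta_n\to0$. Take $m_i=\lceil\eta_n\sqrt n\rceil$ in Definition~\ref{def:size}. In case (ii), take $m_i=\lceil(1+w_n)\log n\rceil$, for which the overflow is at most $1$. In both cases \eqref{eq:twothirds} holds.
\end{proof}

Case (i) says that a design with information of order $n$ is safe if the number of bits it passes from one trial to the next falls short of $\half\log_2n$ by a diverging amount. Case (ii) has the following consequence, in which nothing is left to verify.

\begin{corollary}\label{cor:noise}
In the model \eqref{eq:binary}, let the inputs lie in $[a,b]$, with $X_1$ fixed. Suppose that, given the first $i$ trials, $X_{i+1}$ has a density bounded by $1/\eps_n$, which depends in an arbitrary measurable way on $(n,i,X_i,Y_i)$. If $\eps_n\ge n^{-1/8}\log n$ for all large $n$, then the conclusions of Theorem~\ref{thm:main} hold. If $n/\lmin(V_n)=O_p(1)$, it suffices that $\sqrt n\,\eps_n\to\infty$.
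\end{corollary}
\begin{proof}
Take $W_i=X_{i+1}$ and $\nu_i$ uniform, so that $K_i\le(b-a)/\eps_n$. The second claim is case (i) of Proposition~\ref{prop:markov}. For the first, each step exceeds $\eps_n/4$ in length with conditional probability at least $1/2$. By \eqref{eq:steps} and the martingale law of large numbers we may take $\lambda_n=n\eps_n^2$, and case (ii) applies.
\end{proof}

The Markovian Langlie design of \citet[Section~4]{csh2023} moves halfway towards $a$ or $b$ and adds uniform noise of a fixed width $\eps$. Its analysis there proceeds through irreducibility, the Feller property, a drift condition and Harris recurrence. Corollary~\ref{cor:noise} shows that the noise alone justifies the usual inference, whatever the rule to which it is added.

Our conditions are sufficient for every design, but an individual design may of course behave well without meeting them. We make no claim about the Robbins--Monro design, about designs that refit the model after each trial, or about the original Langlie procedure \citep[see][]{christensen2024}.

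\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:forecast}}
\begin{proof}
Let $\varphi_A$ be the joint density of $k$ independent $\mathrm N(0,A)$ vectors, so that $q_i=\E[\varphi_{I+V_n}\given\F_i]$. Write $D$ for Kullback--Leibler divergence and put $c=1+\E\trace V_n$. Since $(q_i)$ is a martingale,
\[
\E D(q_i\,\|\,q_{i-1})=\E D(q_i\,\|\,\varphi_{cI})-\E D(q_{i-1}\,\|\,\varphi_{cI}).
\]
Pinsker's inequality $\delta_i^2\le2D(q_i\,\|\,q_{i-1})$ therefore gives
\[
\sum_{i=1}^n\E\,\delta_i^2\le2\,\E D(\varphi_{I+V_n}\,\|\,\varphi_{cI})
=k\,\E\Big[\frac{\trace(I+V_n)}{c}-p+p\log c-\log\det(I+V_n)\Big]\le kp\log c .
\]
This proves the first bound.

For the second, let $R_i=V_n-V_i$ and $r_i=\E[\varphi_{I+R_i}\given\F_i]$, an element of the unit ball of $L^1(\reals^{kp})$. Each $v_j$ is a function of $(M_{j-1},U)$, so by the Markov property $r_i$ is a function of $(M_i,U)$. Define $d_i$ and $b_i$ as in Lemma~\ref{lem:collision}. Let $\Gamma_i$ be the possibly degenerate law of $k$ independent $\mathrm N(0,V_i)$ vectors. Then $q_i=r_i*\Gamma_i$. Because $V_i$ is $\F_{i-1}$-measurable, we also have $q_{i-1}=\E[r_i\given\F_{i-1}]*\Gamma_i$. Consequently
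\[
\delta_i=\nm{d_i*\Gamma_i}_1\le\nm{d_i}_1 .
\]
It remains to bound $b_i=\E[\varphi_{I+R_i}-\varphi_{I+R_{i-1}}\given\F_{i-1}]$. If $A\preceq B$ are positive definite, then $\varphi_B\ge(\det A/\det B)^{k/2}\varphi_A$ pointwise, whence
\[
\nm{\varphi_A-\varphi_B}_1\le2\{1-(\det A/\det B)^{k/2}\}\le k\log(\det B/\det A).
\]
The matrices $R_i$ decrease from $V_n$ to $0$, so these bounds telescope, and
\[
\sum_{i=1}^n\E\nm{b_i}_1\le k\,\E\log\det(I+V_n)\le kpL_n .
\]
Lemma~\ref{lem:collision} now gives $\sum_i\E\,\pi_{i-1}\delta_i\le2+2kpL_n\le4kpL_n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
Multiplying all the $\xi_i$ by $t\ge1$ leaves the conclusion unchanged, and multiplies $\epsilon_n$ by at most $t^3(1+2\log t)^2$. Letting $t=t_n$ grow slowly, we may assume that $\lmin(V_n)\to\infty$ in probability. Choose integers $k=k_n\ge p$ with $k_n\to\infty$ and $k_n^2\epsilon_n\to0$. With $G$ as in \eqref{eq:G}, put
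\[
\widetilde V_n=\frac1k\sum_{j=1}^kG_jG_j^\top .
\]
Since $k^{-1}\sum_j\zeta_j\zeta_j^\top\to I$ in probability, we have $\widetilde V_n\sim I+V_n\sim V_n$.

\emph{Step 1: the drift.} Let $A_i=\{L_n\nm{\xi_i}\le\pi_{i-1}\}$. By \eqref{eq:lindeberg},
\[
\sum_i\E\big[\nm{\xi_i}^3\pi_{i-1}^{-1};A_i\big]\le\epsilon_n/L_n^2,\qquad\sum_i\E\big[\nm{\xi_i}^2;A_i^c\big]\le\epsilon_n/L_n .
\]
On $A_i$ we apply H\"older's inequality to the factorisation
\[
\nm{\xi_i}\,\delta_i=(\nm{\xi_i}^3/\pi_{i-1})^{1/3}\,(\pi_{i-1}\delta_i)^{1/3}\,(\delta_i^2)^{1/3},
\]
and on $A_i^c$ we apply the Cauchy--Schwarz inequality. With Lemma~\ref{lem:forecast} this yields
\begin{equation}\label{eq:drift}
\sum_{i=1}^n\E\nm{\xi_i}\,\delta_i\le(4k^2p^2\epsilon_n)^{1/3}+(kp\,\epsilon_n)^{1/2}\longrightarrow0 .
\end{equation}

\emph{Step 2: an exponential with a random argument.} Fix $s\ne0$, and regard $\widetilde V_n$ as a function of the value $g$ of $G$. Let $a=a(g)$ equal $\widetilde V_n^{-\top/2}s$ if $\widetilde V_n\succeq I$, and zero otherwise, so that $\nm a\le\nm s$. For fixed $g$, the indicators $\chi_i=\mathbf 1\{a^\top V_ia\le2\nm s^2\}$ are $\F_{i-1}$-measurable and non-increasing in $i$. Define
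\[
\mathcal E_j(g)=\exp\Big\{\sum_{i\le j}\chi_i\big(\ii a^\top\xi_i+\half a^\top v_ia\big)\Big\},\qquad B_i(g)=\chi_i\,\mathcal E_{i-1}(g)\exp(\half a^\top v_ia).
\]
Both are bounded in modulus by $e^{\nm s^2}$, the variable $B_i(g)$ is $\F_{i-1}$-measurable, and
\[
\mathcal E_i-\mathcal E_{i-1}=B_i\big(e^{\ii a^\top\xi_i}-e^{-a^\top v_ia/2}\big).
\]
Let $\psi$ be any measurable function with $|\psi|\le1$. We condition on $\F_i$, and use that $q_i-q_{i-1}$ has mean zero given $\F_{i-1}$, to obtain
\begin{equation}\label{eq:split}
\begin{split}
\E\,\psi(G)\{\mathcal E_i(G)-\mathcal E_{i-1}(G)\}
={}&\E\int\psi B_i\,\big(e^{\ii a^\top\xi_i}-1\big)(q_i-q_{i-1})\,\dd g\\
&+\E\int\psi B_i\,\big(\E[e^{\ii a^\top\xi_i}\given\F_{i-1}]-e^{-a^\top v_ia/2}\big)\,q_{i-1}\,\dd g .
\end{split}
\end{equation}
The first term is at most $\nm s e^{\nm s^2}\E\nm{\xi_i}\delta_i$ in modulus.

For the second, let $\eta$ be any real random variable with mean zero and variance $\sigma^2$. Taylor's theorem gives
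\[
|\E e^{\ii\eta}-1+\half\sigma^2|\le\E\min(\eta^2,|\eta|^3),\qquad|e^{-\sigma^2/2}-1+\half\sigma^2|\le\min(\sigma^2,\sigma^3).
\]
As $\E[\eta^2;|\eta|>\sigma/2]\ge\frac34\sigma^2$, we have $\min(\sigma^2,\sigma^3)\le\frac83\E\min(\eta^2,|\eta|^3)$. Hence $|\E e^{\ii\eta}-e^{-\sigma^2/2}|\le4\,\E\min(\eta^2,|\eta|^3)$. The second term in \eqref{eq:split} is thus at most $C_s\E\min(\nm{\xi_i}^2,\nm{\xi_i}^3)$, where $C_s$ depends only on $s$. Since $L_n\ge1\ge\pi_{i-1}$, these bounds sum to at most $C_s\epsilon_n$.

We sum \eqref{eq:split} over $i$, use \eqref{eq:drift}, and take the supremum over $\psi$. The result is
\begin{equation}\label{eq:one}
\E\,\big|\,\E[\mathcal E_n(G)\given G]-1\big|\longrightarrow0 .
\end{equation}

\emph{Step 3: conclusion.} With probability tending to one, $\widetilde V_n\succeq I$, and then $a(G)^\top\widetilde V_na(G)=\nm s^2$. Hence $a(G)^\top V_na(G)\to\nm s^2$ in probability, and with probability tending to one all the $\chi_i$ equal $1$. It follows that
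\[
\mathcal E_n(G)=\exp\big(\ii s^\top\widetilde V_n^{-1/2}S_n+\half\nm s^2\big)+o_p(1),
\]
with a bounded error term. Together with \eqref{eq:one}, this proves \eqref{eq:conditional} with $\widetilde V_n^{-1/2}S_n$ in place of $V_n^{-1/2}S_n$. In particular $\widetilde V_n^{-1/2}S_n$ is tight. Since $V_n^{-1/2}\widetilde V_n^{1/2}\to I$, the two vectors differ by $o_p(1)$, and \eqref{eq:conditional} follows.

Finally, the studentised contrast equals $e_n^\top V_n^{-1/2}S_n$, where $e_n=V_n^{-1/2}c_n/\nm{V_n^{-1/2}c_n}$. The unit vector $\tilde e_n$ defined in the same way from $\widetilde V_n$ satisfies $\tilde e_n-e_n=o_p(1)$. By \eqref{eq:conditional}, every subsequential limit of $(\tilde e_n,V_n^{-1/2}S_n)$ consists of a unit vector and an independent $\mathrm N(0,I)$ vector. Their inner product is standard normal.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:taylor}}
\begin{proof}
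The matrix $\nabla^2\ell_n(\theta_0)+V_n$ is a sum of martingale differences with bounded variances, and is therefore $O_p(\sqrt n)$. Also $\sup_{\mathcal B}\nm{\nabla^3\ell_n}=O_p(n)$ and $\nm{V_n^{-1/2}}=O_p(\lambda_n^{-1/2})$. By Taylor's theorem, uniformly for $h$ in compact sets,
\[
\ell_n(\theta_0+V_n^{-\top/2}h)-\ell_n(\theta_0)=h^\top V_n^{-1/2}S_n-\half\nm h^2+O_p\big(\sqrt n/\lambda_n+n/\lambda_n^{3/2}\big),
\]
and the remainder is $o_p(1)$. Fix $\eta>0$. With probability tending to one, the left side is larger at $h=V_n^{-1/2}S_n$ than anywhere on the sphere of radius $\eta$ around that point. By concavity a maximiser then exists, and every maximiser lies inside the sphere. This proves both expansions. Lastly, $\nm{\widehat V_n-V_n}=O_p(\sqrt n+n\lambda_n^{-1/2})=o_p(\lambda_n)$, so $\widehat V_n\sim V_n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
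A trial at $\gamma$ produces a fair sign $2Y_i-1$, which we call a coin. A trial at $\gamma+1$ is called idle, and the design ignores its outcome. A \emph{block} with parameters $(t,c,s,\tau)$ is a design for $t$ trials which has $s$ states, always reads exactly $c$ coins, and ends by producing a fair sign $B$ with $\E B\Sigma=\tau$. Here $\Sigma$ is the sum of the coins read.

\emph{The basic block.} For an integer $A\ge1$, read $A^2$ coins and keep track of their sum, frozen when it first reaches $\pm A$. Let $Q$ be its final value, and use external randomness to draw $B$ with conditional mean $Q/A$. Let $P$ be the probability that the sum is frozen. Then $\E Q^2\ge A^2P$. Moreover $\E Q^2$ is the expected number of steps taken by the sum, which is at least $A^2(1-P)$. Hence $\E Q^2\ge A^2/2$. Coins read after freezing have conditional mean zero, so $\E B\Sigma=\E Q^2/A$. This block has
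\[
t=c=A^2,\qquad s=2A+1,\qquad\tau\ge A/2 .
\]

\emph{Composition.} Given a block $(t,c,s,\tau)$ and an integer $K\ge1$, run the basic construction with $K$ in place of $A$, using the outputs $B_1,\dots,B_{K^2}$ of independent copies of the given block as its coins. We schedule the copies so that the numbers of states add. Each of the $K^2$ rounds is divided into $2K+1$ slots of $t$ trials, labelled $-K,\dots,K$. The inner block is run in the slot whose label is the value of the outer sum at the start of the round, and all other trials in the round are idle. While the inner block runs, the outer sum is determined by the trial number and need not be stored. At other times we store the outer sum and one bit, which records whether the inner block has been run in this round.

The pairs $(B_l,\Sigma_l)$ from different rounds are independent, and $\E[\Sigma_l\given B_l]=\tau B_l$. The new block therefore has
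\[
t'\le3K^3t,\qquad c'=K^2c,\qquad s'\le s+4K+2,\qquad\tau'\ge K\tau/2 .
\]

\emph{Choice of parameters.} Write $w=w_n$. Put $r=\lceil1/\delta\rceil$, $\eta=3^{-r}/2$, $A=\lfloor\eta w\rfloor$ and $K=\lfloor(n/w^2)^{1/(3r)}\rfloor$. Then $1\le K\le n^{\delta/3}=o(w)$. Starting from the basic block and composing $r$ times, we get $c=K^{2r}A^2$ and, for large $n$,
\begin{equation}\label{eq:block}
t\le n/4,\qquad2s\le w,\qquad4^{-r-1}\eta^2(nw)^{2/3}\le c\le\eta^2(nw)^{2/3},\qquad\tau^2\ge4^{-r-1}c .
\end{equation}
Let $m=\lfloor\min\{C'(nw)^{2/3},n/4\}\rfloor$, where $C'\ge1$ is a constant. Since $(nw)^{2/3}\le n$ and $\eta\le1/6$, we have $2c\le m$ for large $n$.

\emph{The design.} Run this block twice, with outputs $B,B'$ and coin sums $\Sigma,\Sigma'$. Then read further coins until their total number $m^*$ equals $m$ if $B=B'$, and $2m$ otherwise. All remaining trials are idle. The design fits into $n$ trials because $2t+2m\le n$, and it has at most $2s\le w$ states. Each of the two inputs is used at least $m$ times, so $\lmin(V_n)\ge m\,\lmin(J(\gamma)+J(\gamma+1))$. This gives the stated bound, with $\kappa=\lmin(J(\gamma)+J(\gamma+1))/5$ and $C'$ large enough.

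Let $T_1$ and $T_2$ be the sums of the centred outcomes at $\gamma$ and at $\gamma+1$, each divided by the square root of the corresponding sum of conditional variances. Both have bounded fourth moments, since the number of terms takes only two values. As the idle outcomes do not affect the design, $\E T_2^2=1$. On the other hand $1/m^*=(3+BB')/(4m)$. The two blocks are independent and $B,B'$ are fair, so
\[
\E T_1^2=1+\E\,\frac{(\Sigma+\Sigma')^2-2c}{m^*}=1+\frac{2\,\E[B\Sigma]\,\E[B'\Sigma']}{4m}=1+\frac{\tau^2}{2m}.
\]
By \eqref{eq:block}, $\tau^2/m$ is bounded away from zero. By uniform integrability, no subsequence of $T_1^2$ tends to $\chi_1^2$, and no subsequence of $T_1^2+T_2^2$ tends to $\chi_2^2$.

In the parametrisation $(\alpha+\beta\gamma,\,\alpha+\beta(\gamma+1))$ the information is diagonal. With $z=(1,\gamma)^\top$, this shows that $(z^\top V_n^{-1}S_n)^2/z^\top V_n^{-1}z=T_1^2$ and $S_n^\top V_n^{-1}S_n=T_1^2+T_2^2$. Lemma~\ref{lem:taylor} applies with $\lambda_n=m$, since $m^{3/2}$ is of order $nw$. Fieller's statistic is thus $T_1^2+o_p(1)$, and the likelihood ratio statistic is $T_1^2+T_2^2+o_p(1)$.
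\end{proof}

\subsection*{Proof of Lemma~\ref{lem:poisson}}
\begin{proof}
Let $U$ consist of independent Poisson processes $(W_{ij},T_{ij})_{j\ge1}$, one for each $i$. The $i$th has intensity $\nu_i\times{}$Lebesgue measure on $(0,\infty)$, and its points are ordered by increasing $T_{ij}$. Write $k=k_i(\cdot\given W_{i-1},Y_i)$. Let $M_i$ be the index $j$ that minimises $T_{ij}/k(W_{ij})$, and put $W_i=W_{iM_i}$. Then $W_i$ is a function of $(M_i,U)$, so the design is in state form.

The $i$th process is independent of $(W_0,Y_1,\dots,W_{i-1},Y_i)$, on which we now condition. The map $(x,t)\mapsto(x,t/k(x))$, applied where $k(x)>0$, produces a Poisson process with intensity $Q_i\times{}$Lebesgue measure. Hence $W_i$ has law $Q_i$, as required, and the minimal ratio $T$ is standard exponential and independent of $W_i$.

Given $(W_i,T)$, the other points form a Poisson process with the original intensity, restricted to $\{(x,t):t>Tk(x)\}$. The number $M_i-1$ of those with $t<TK_i$ is thus Poisson with mean at most $TK_i$. Integrating over $T$ shows that, given $W_i$, the variable $M_i-1$ is stochastically dominated by a geometric variable with mean $K_i$. Therefore
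\[
\prob(M_i>m)\le\E\,\{K_i/(1+K_i)\}^m\le\E\exp\{-m/(1+K_i)\}.\qedhere
\]
\end{proof}

\end{document}
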